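# Bang-Ride Optimal Control Without Multipliers: Counterexamples, a Corrected Theorem, and a Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work concerns single-input optimal control problems with mixed and state constraints, and asks when an optimal trajectory is bang-ride, that is, has an active constraint at almost every time. The main bang-ride theorem of Shi et al. derives this property from a Lie bracket condition through Pontryagin's maximum principle. We show that the theorem is false as stated, in each of its three cases, and give a short proof of a corrected version. Under the same smoothness and bracket conditions, the bang-ride property holds in three settings. The first is zero stage cost, given either uniqueness of the optimum or qualifications of the path and terminal constraints. The second is a non-zero constant stage cost with free terminal time. The third is a smooth stage cost for which the cost-augmented system also meets the bracket condition. The proof rests on the implicit function theorem and one differential inequality. It needs no maximum principle and no assumption that the input jumps when a state constraint becomes active.

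## I. INTRODUCTION

A battery is commonly charged at the largest allowed current until its voltage reaches a limit, and the voltage is then held at that limit. Some constraint is thus active throughout the charge. Inputs of this kind are called *bang-ride*. Knowing in advance that an optimal input is bang-ride reduces its computation to deciding which constraint is active when.

Shi et al. [1, Thm. 3.1] state a general sufficient condition for this structure. Their argument applies Pontryagin's maximum principle (PMP) with mixed and state constraints, invokes junction theorems to make the costate continuous, and eliminates the constraint multipliers to show that the costate does not vanish. The conclusion, however, mentions no multipliers. This raises two questions:

- *In what generality is the bang-ride theorem true?*
- *Can it be proved by directly improving a trajectory that is not bang-ride?*

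*Related Work:* The link between Lie brackets and the absence of unconstrained optimal arcs comes from process control [2]–[4]. The closest work is [1], which extends the argument to state constraints and general stage costs using the necessary conditions in [5], [6]. Bang-ride solutions have also been obtained for particular charging models [7], [8] and for monotone systems [9], [10]. Those results rely on structure that is not assumed here.

Our tools have classical sources. The bracket induction is that of [2], and local controllability is deduced from the linearization in the usual way [11]. Linearized trajectories that point into the constraints are used in [12], [13] to prove normality of PMP. Treating the speed of time as an input goes back to [14]. We combine these ideas in one explicit, exponentially weighted perturbation that handles mixed constraints, state constraints, and their junctions together. That regularity failing at a single instant can make multipliers degenerate is studied in [15] for mixed constraints.

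*Contribution:* For the first question, [1, Thm. 3.1] cannot be proved as stated: three examples with a single or double integrator refute it. Our corrected statement, Theorem 3.1, is narrower in two ways. For zero stage cost and a non-unique optimum, the path constraints must be qualified at every time, and the terminal condition must include the active state constraints. A non-constant stage cost must be smooth and be included in the bracket condition. In other respects the statement is wider. The switching assumption of [1] is removed, and time-optimal problems need no constraint qualification at all.

For the second question, the argument is the following. On an interval with no active constraint, any small error in state or time can be corrected. We therefore choose a better terminal state, run the system backward from it within the constraints, and correct the resulting error on that interval.

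*Outline:* Section II gives the setting and the counterexamples. Section III contains the theorem, and Section IV applies it to charging. The two longer proofs are in the Appendix.

*Notation:* Vector inequalities are componentwise, and subscripts $x$ and $u$ denote partial derivatives. For an optimal trajectory $(x^\star,u^\star)$ and a function $q$, we write $q^\star[t]=q(x^\star(t),u^\star(t))$. A constraint is *active* where it equals zero.

## II. Preliminaries and Problem Formulation

### A. Nonlinear Systems

The state $x\in\mathbb R^n$ and the scalar input $u$ obey
$$\dot x=F(x,u):=f(x)+g(x)u. \tag{1}$$
As in [1], inputs are piecewise continuous: they have finitely many jumps, are left continuous, and are continuous at both ends of their time interval. The Lie bracket is $[X,Y]=Y_xX-X_xY$, and $\mathrm{ad}_f^0g=g$, $\mathrm{ad}_f^{k+1}g=[f,\mathrm{ad}_f^kg]$.

### B. Optimal Control Problem

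With $t_f$ fixed or free, the problem is
$$\begin{aligned}\min\quad&\phi(x(t_f))+\int_0^{t_f}l(x(t))\,dt\\ \text{s.t.}\quad&(1),\quad x(0)=x_0,\quad z(x(t_f))\geqslant0,\\ &s(x(t),u(t))\leqslant0,\quad h(x(t))\leqslant0.\end{aligned}\tag{2}$$
Here $s$, $h$, and $z$ are vector valued, and $s$ includes the input bounds. Put $\dot h(x,u):=h_x(x)F(x,u)$. From now on, $(x^\star,u^\star)$ is an optimal trajectory and $t_f$ is its terminal time. The next two assumptions are those of [1].

**Assumption 2.1 (Smoothness).** The functions $f,g$ are $C^\infty$, the functions $\phi,l,s,z$ are $C^1$, and $h$ is $C^2$.

**Assumption 2.2 (Bracket condition [2]).** At each point $x^\star(t)$:

(a) $[g,\mathrm{ad}_f^kg]\in\mathrm{span}\{g,\dots,\mathrm{ad}_f^kg\}$ for all $k\geqslant0$;

(b) the vectors $\mathrm{ad}_f^kg$, $k\geqslant0$, span $\mathbb R^n$.

Every controllable linear system satisfies Assumption 2.2.

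**Definition 2.1.** The trajectory $(x^\star,u^\star)$ is *bang-ride* if some component of $s$ or $h$ is active at almost every (a.e.) $t\in[0,t_f]$.

### C. Problem Formulation

The claim of [1, Thm. 3.1] is that $(x^\star,u^\star)$ is bang-ride under Assumptions 2.1 and 2.2 and the following conditions [1, Assumptions 2.1b, 3.3, 3.4].

**(S1)** The matrix
$$\begin{bmatrix}\dot h_u&\mathrm{diag}(\dot h)&0\\ s_u&0&\mathrm{diag}(s)\end{bmatrix}\tag{3}$$
has full row rank at $(x^\star(t),u^\star(t))$ for a.e. $t$.

**(S2)** The gradients of the active $z_i$ at $x^\star(t_f)$ are linearly independent, and one of the following holds:

- (a) $l\equiv0$, and these gradients together with $\phi_x$ are linearly independent;
- (b) $t_f$ is free and $l^\star[t]\neq0$ for all $t$;
- (c) $t_f$ is fixed and $l_x^\star[t]\neq0$ for a.e. $t$.

**(S3)** The set of active state constraints does not switch at $0$ or $t_f$, and $u^\star$ jumps at each time in $(0,t_f)$ at which a state constraint starts an interval of activity.

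The three examples below satisfy all these hypotheses and are not bang-ride. In each, $s$ consists only of the bounds $-1\leqslant u\leqslant1$. The first is a classical singular arc [16].

**Example 2.1 (Stage cost).** Let $\dot x_1=x_2$, $\dot x_2=u$, $x_0=(0,1)$, $\phi=0$, $l=1+x_2^2$, and $z=x_1-1$, with no state constraint. Let $t_f$ be free, or fixed at $1$. Every feasible trajectory has cost
$$\int_0^{t_f}(x_2-1)^2\,dt+2x_1(t_f)\geqslant2,$$
with equality exactly when $u\equiv0$ and $t_f=1$. On this unique optimum, $l=2$, $l_x=(0,2)$, and $z_x=(1,0)$. Thus (S2b) holds in the free-time version and (S2c) in the fixed-time version. Conditions (S1) and (S3) are immediate, and neither input bound is ever active. △

**Example 2.2 (Terminal state on the boundary).** Let $\dot x=u$, $x_0=0$, $t_f=3$, $\phi=-x$, $l=0$, and $h=x-1$, with no terminal constraint. The input $u=1/2$ on $[0,2]$, followed by $u=0$, gives $x(3)=1$ and is therefore optimal. The matrix (3) always has full rank, and (S2a) and (S3) hold. No constraint is active on $[0,2)$. △

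**Example 2.3 (Loss of rank at one instant).** Let $\dot x_1=x_2$, $\dot x_2=u$, $x_0=(3/16,0)$, $t_f=3$, $l=0$, and
$$\phi=x_1-\tfrac12x_2^2,\qquad h=x_2-x_1,\qquad z=x_2-1.$$
A feasible trajectory has a last time at which $x_2=1$. At that time $x_1\geqslant1$, so $\phi\geqslant1/2$. Afterwards $\frac{d}{dt}\phi=x_2(1-u)\geqslant0$. Hence the cost is at least $1/2$. With $\tau=\frac12+\ln4$, this value is attained as follows.

| Interval | $u$ | $x_2$ | $h$ |
|---|---|---|---|
| $[0,\frac12]$ | $\frac12$ | $t/2$ | $-\frac14(t-\frac12)(t-\frac32)$ |
| $(\frac12,\tau]$ | $e^{t-\tau}$ | $e^{t-\tau}$ | $0$ |
| $(\tau,3]$ | $1$ | $1+t-\tau$ | $-\frac12(t-\tau)^2$ |

The matrix (3) loses rank only at $\tau$, so (S1) holds. At $t_f$, both $h$ and $z$ are inactive and $\phi_x\neq0$, which gives (S2a). The input jumps from $1/2$ to $1/4$ when $h$ becomes active, which gives (S3). No constraint is active on $[0,\frac12)$. △

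Appendix C checks that the examples also meet the standing assumptions on multipliers in [1]. Our task is to exclude these three obstructions and prove the resulting statement.

## III. Bang-Ride Control

### A. Introduction and System Properties

An *admissible arc* is a solution $(x,u)$ of (1) on a compact interval along which $s\leqslant0$ and $h\leqslant0$. The data do not depend on time, so admissible arcs can be shifted in time and concatenated.

Call $[a,b]\subset(0,t_f)$, $a<b$, a *free interval* if, at each of its points, $u^\star$ is continuous, $s^\star<0$, and $h^\star<0$. A trajectory that is not bang-ride has a free interval. Indeed, the times with no active constraint have positive measure, so they include an interior continuity point of $u^\star$, and the strict inequalities persist near that point.

**Lemma 3.1 (Steering).** Let Assumptions 2.1 and 2.2 hold, and let $[a,b]$ be a free interval. For every $(y_0,y_1,\theta)$ close enough to $(x^\star(a),x^\star(b),b-a)$, there is an admissible arc of duration $\theta$ from $y_0$ to $y_1$.

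The proof, in Appendix A, does not use optimality.

### B. Qualification of Constraints

This subsection is needed only for case (a) of Theorem 3.1. Let $Z$ be the closure of $\{(x^\star(t),u^\star(t)):t\in[0,t_f]\}$. It is compact and consists of the one-sided limits $(x^\star(t),u^\star(t^\pm))$. We use two conditions of Mangasarian–Fromovitz type [17].

**Assumption 3.1 (Terminal direction).** There is $d\in\mathbb R^n$ such that, at $x^\star(t_f)$, we have $\phi_xd<0$, $(z_i)_xd>0$ for each active $z_i$, and $(h_j)_xd<0$ for each active $h_j$.

**Assumption 3.2 (Path direction).** At each point of $Z$ there are $\sigma,\omega\in\mathbb R$ such that
$$\sigma(s_i)_u<0\ \text{ for each active }s_i,\qquad \sigma(\dot h_j)_u+\omega\dot h_j>0\ \text{ for each active }h_j.\tag{4}$$

Here $\sigma$ is a change of input and $\omega$ is a change of speed. The second inequality makes $h_j$ grow faster, and hence lowers it when time runs backward. Both assumptions follow from amended forms of (S2a) and (S1).

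**Lemma 3.2.** Let Assumption 2.1 hold.

(a) Assumption 3.1 holds if the gradients of $\phi$, the active $z_i$, and the active $h_j$ are linearly independent at $x^\star(t_f)$.

(b) Assumption 3.2 holds if (3) has full row rank at every point of $Z$.

*Proof.* For (a), independent linear forms can be given any prescribed values.

For (b), fix a point of $Z$. A row of (3) whose entry $\dot h_j$ or $s_i$ vanishes is supported in the first column. So there is at most one such row, and its first entry is non-zero. Choose $\sigma$ to satisfy the inequality in (4) for that row, if there is one. This covers every active $s_i$ and every active $h_j$ with $\dot h_j=0$. Each remaining active $h_j^\star$ has a maximum at the time in question. The corresponding $\dot h_j$ are therefore all positive at a left limit, and all negative at a right limit. Take $\omega$ of that sign and large in modulus. ∎

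**Proposition 3.1 (Backward perturbation).** Let Assumptions 2.1, 3.1, and 3.2 hold, and let $b\in(0,t_f)$ be a continuity point of $u^\star$. For all small $\varepsilon>0$, there is an admissible arc ending at $x^\star(t_f)+\varepsilon d$ whose initial state and duration tend to $x^\star(b)$ and $t_f-b$ as $\varepsilon\to0$.

The proof is in Appendix B.

### C. Main Result for Bang-Ride Control

**Theorem 3.1.** Under Assumptions 2.1 and 2.2, an optimal trajectory $(x^\star,u^\star)$ of (2) is bang-ride in each of the following cases. The terminal time may be fixed or free, except in (b).

(a) $l\equiv0$, and Assumptions 3.1 and 3.2 hold.

(b) $t_f$ is free and $l$ is a non-zero constant.

(c) $l$ is $C^\infty$, and Assumption 2.2 also holds in $\mathbb R^{n+1}$ for the augmented system $\dot x=F(x,u)$, $\dot y=l(x)$, $y(0)=0$.

(d) $l$ is constant and the optimal trajectory is unique.

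*Proof.* Suppose not, and take a free interval $[a,b]$.

(a) Take the arc of Proposition 3.1, with initial state $y_\varepsilon$ and duration $D_\varepsilon$. Since $y_\varepsilon\to x^\star(b)$ and $t_f-a-D_\varepsilon\to b-a$, Lemma 3.1 joins $x^\star(a)$ to $y_\varepsilon$ in time $t_f-a-D_\varepsilon$ when $\varepsilon$ is small. Follow $x^\star$ up to time $a$, and then these two arcs. The result is admissible and reaches $x^\star(t_f)+\varepsilon d$ at time $t_f$. By Assumption 3.1, for small $\varepsilon$ it satisfies $z\geqslant0$ and has a lower cost, a contradiction.

(b) By Lemma 3.1, the piece on $[a,b]$ can be replaced by an admissible arc with the same end states and duration $b-a-\varepsilon l$. This lowers the cost by $\varepsilon l^2$.

(c) Apply Lemma 3.1 to the augmented system. It replaces the piece on $[a,b]$ by an admissible arc of the same duration that ends at $(x^\star(b),y^\star(b)-\varepsilon)$. This lowers the cost by $\varepsilon$.

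(d) Let $m=(a+b)/2$. Lemma 3.1, applied on $[a,m]$ and on $[m,b]$, reroutes the trajectory through a state other than $x^\star(m)$ at time $m$. The cost is unchanged, which contradicts uniqueness. ∎

**Remark 3.1 (Relation to the statement in [1]).** Condition (S3) is never used, and state constraints may be touched or entered any number of times.

- By (a) and Lemma 3.2, case (S2a) is true once (S1) holds on all of $Z$ and the active $h_j$ are included in the independence condition. Neither amendment can be omitted: Example 2.2 lacks only the second, and Example 2.3 only the first.
- By (d), case (S2a) is true without amendment if the optimum is unique.
- By (b), the time-optimal case is true without (S1), (S3), or any terminal rank condition.
- For non-constant $l$, case (c) replaces (S2b) and (S2c). Example 2.1 shows that uniqueness does not rescue them.

**Remark 3.2 (Relation to the proof in [1]).** Of the argument in [1], only the bracket induction remains, and it is written out in Appendix A. PMP with state constraints, the continuity theorems for the costate, the elimination of multipliers, and the nontriviality analysis are all avoided. Beyond elementary calculus and compactness, we use only the implicit function theorem and the $C^1$ dependence of solutions of differential equations on initial data and parameters.

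## IV. Application Example: Fast Battery Charging

In the single-particle model of [1, Sec. VI], the current $I$ drives
$$\dot x=\mathrm{diag}(0,-0.0514,-0.4211,-0.2006,-1.6422)\,x+(1,\dots,1)^\top I.$$
The diagonal entries are distinct, so the system is controllable and Assumption 2.2 holds. The cost is a non-constant affine function of $x(t_f)$, and there are no state or terminal constraints, so Assumption 3.1 holds. The mixed constraints are $0\leqslant I\leqslant I_{\max}$ and $V(x,I)\leqslant V_{\max}$.

Suppose that the voltage $V$ is $C^1$ with $V_I>0$ near $Z$; smoothness there suffices because our constructions are local. Suppose also that $V(x^\star(t),0)<V_{\max}$ for all $t$. Where $I=0$, only the lower current bound is active, and $\sigma=1$ satisfies (4). Where $I>0$, we take $\sigma=-1$. By Theorem 3.1(a), the optimal trajectory is bang-ride.

At a continuous transition from constant current to constant voltage, two constraints are active and (3) loses rank. Assumption 3.2 still holds there. This is why we use it rather than require (S1) at every time.

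## V. CONCLUSIONS

The bang-ride theorem of [1] needs correction for non-constant stage costs, for terminal states on a state constraint, and for isolated failures of the constraint qualification. In the four cases of Theorem 3.1, the bang-ride property follows from local steering and, in one case, a single backward perturbation. The results of [1] on the maximum feasible input are not addressed here. Whether they admit a similar direct treatment is a natural next question.

## References

[1] S. Shi, J. Sass, J. Wu, M. Kim, Y. Ma, S. Shin, R. Findeisen, and R. D. Braatz, "Bang-ride optimal control: Monotonicity, external positivity, and fast battery charging," arXiv:2508.09010, 2025.

[2] S. Palanki, C. Kravaris, and H. Y. Wang, "Synthesis of state feedback laws for end-point optimization in batch processes," *Chem. Eng. Sci.*, vol. 48, 1993.

[3] C. Benthack, "Feedback-based optimization of a class of constrained nonlinear systems: Application to a biofilter," Ph.D. thesis, EPFL, 1997.

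[4] B. Srinivasan, O. Ubrich, D. Bonvin, and F. Stoessel, "Optimal feed rate policy for systems with two reactions," in *IFAC Symp. DYCOPS-6*, 2001, pp. 455–460.

[5] R. F. Hartl, S. P. Sethi, and R. G. Vickson, "A survey of the maximum principles for optimal control problems with state constraints," *SIAM Rev.*, vol. 37, 1995.

[6] A. Seierstad and K. Sydsæter, *Optimal Control Theory with Economic Applications*. North-Holland, 1987.

[7] S. Park, D. Lee, H. J. Ahn, C. Tomlin, and S. Moura, "Optimal control of battery fast charging based-on Pontryagin's minimum principle," in *IEEE Conf. Decision and Control*, 2020.

[8] M. Mannattil and L. Mahadevan, "Optimizing diffusion-limited transport, with applications to electrochemical systems," arXiv:2609.00849, 2026.

[9] R. Drummond, N. E. Courtier, D. A. Howey, L. D. Couto, and C. Guiver, "Constrained optimal control of monotone systems with applications to battery fast-charging," arXiv:2301.07461, 2023.

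[10] H. Taghavian, R. Drummond, and M. Johansson, "When are selector control strategies optimal for constrained monotone systems?" arXiv:2312.08829, 2023.

[11] E. D. Sontag, *Mathematical Control Theory*, 2nd ed. Springer, 1998.

[12] P. Bettiol and H. Frankowska, "Normality of the maximum principle for nonconvex constrained Bolza problems," *J. Differential Equations*, vol. 243, pp. 256–269, 2007.

[13] H. Frankowska and D. Tonon, "Inward pointing trajectories, normality of the maximum principle and the non occurrence of the Lavrentieff phenomenon in optimal control under state constraints," *J. Convex Anal.*, vol. 20, pp. 1147–1180, 2013.

[14] A. Ya. Dubovitskii and A. A. Milyutin, "Extremum problems in the presence of restrictions," *USSR Comput. Math. Math. Phys.*, vol. 5, 1965.

[15] J. A. Becerril and K. L. Cortez, "Nondegeneracy conditions for control problems with nonregular mixed constraints," arXiv:2608.13834, 2026.

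[16] C. D. Johnson and J. E. Gibson, "Singular solutions in problems of optimal control," *IEEE Trans. Autom. Control*, vol. 8, 1963.

[17] O. L. Mangasarian and S. Fromovitz, "The Fritz John necessary optimality conditions in the presence of equality and inequality constraints," *J. Math. Anal. Appl.*, vol. 17, 1967.

## Appendix

### A. Proof of Lemma 3.1

Let $\Phi$ be the transition matrix of $\dot\xi=F_x^\star[t]\xi$, and put
$$v(t)=\Phi(b,t)g^\star[t],\qquad W=\int_a^bv(t)v(t)^\top dt.$$

We first show that $W$ is invertible. If $Wp=0$, then $p^\top v\equiv0$ on $[a,b]$. The functions $\psi_k(t)=p^\top\Phi(b,t)(\mathrm{ad}_f^kg)(x^\star(t))$ then satisfy $\psi_0\equiv0$ and
$$\dot\psi_k=\psi_{k+1}+u^\star(t)\,p^\top\Phi(b,t)\,[g,\mathrm{ad}_f^kg](x^\star(t)).$$
If $\psi_0,\dots,\psi_k$ vanish on $[a,b]$, so does the last term by Assumption 2.2(a), and hence so does $\psi_{k+1}$. Thus $\psi_k(b)=0$ for all $k$, and Assumption 2.2(b) gives $p=0$.

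For $p\in\mathbb R^n$, let $\Psi(p,y_0,\theta)$ be the value at $b$ of the solution of
$$\dot x=\frac{\theta}{b-a}\,F\big(x,\,u^\star(t)+v(t)^\top p\big),\qquad x(a)=y_0.$$
The map $\Psi$ is $C^1$ near $(0,x^\star(a),b-a)$, and at that point $\Psi=x^\star(b)$ and $\Psi_p=W$. By the implicit function theorem, $\Psi(p,y_0,\theta)=y_1$ has a solution $p$ that tends to $0$ as $(y_0,y_1,\theta)\to(x^\star(a),x^\star(b),b-a)$. The corresponding state and input are uniformly close to $(x^\star,u^\star)$ on $[a,b]$, so $s<0$ and $h<0$ persist. A linear change of time turns them into an admissible arc of duration $\theta$. ∎

### B. Proof of Proposition 3.1

*Uniform directions.* A pair $(\sigma,\omega)$ that satisfies (4) at one point of $Z$ does so at nearby points of $Z$, and the valid pairs at each point form a convex set. By a partition of unity, we may take $\sigma,\omega$ to be continuous functions on $Z$. Put
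$$\beta=\sigma\dot h_u+\omega\dot h=h_x(\sigma g+\omega F).$$

If $q\leqslant0$ and $r$ are continuous on a compact set, and $r<0$ wherever $q=0$, then $r+Nq<0$ for all large $N$. This is because $q$ is bounded away from zero on $\{r\geqslant0\}$. Applying this to each component gives $N,c>0$ with
$$\sigma s_u+Ns\leqslant-2c\ \text{ and }\ \beta-Nh\geqslant2c\ \text{ on }Z,\qquad h_xd+Nh\leqslant-2c\ \text{ at }x^\star(t_f).\tag{5}$$

Below, $t\in[b,t_f]$, and functions without arguments are evaluated along $(x^\star,u^\star)$. In particular, $\sigma$ and $\omega$ become piecewise continuous functions of $t$.

*The perturbation.* For $K>0$, to be chosen, let $E(t)=e^{K(t_f-t)}$ and define
$$u_\varepsilon=u^\star+\varepsilon KE\sigma,\qquad \dot x_\varepsilon=(1+\varepsilon KE\omega)F(x_\varepsilon,u_\varepsilon),\qquad x_\varepsilon(t_f)=x^\star(t_f)+\varepsilon d.$$
For fixed $K$ and small $\varepsilon$, the solution exists on $[b,t_f]$, and $x_\varepsilon=x^\star+\varepsilon\xi+o(\varepsilon)$ uniformly in $t$, where
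$$\dot\xi=F_x\xi+KE(\sigma g+\omega F),\qquad \xi(t_f)=d.$$
Since $1+\int_t^{t_f}KE=E(t)$, variation of constants gives $\xi=O(E)$. Here and below, the constants in $O(\cdot)$ depend on neither $K$ nor $t$.

*The differential inequality.* The function $\rho=h_x\xi/E+Nh$ is continuous and piecewise $C^1$. We have $\frac{d}{dt}(h_x\xi)=KE\beta+O(E)$ and $\dot E=-KE$, so
$$\dot\rho=K(\rho+\beta-Nh)+O(1).$$
By (5) and $\xi=O(E)$, we can fix $K$ so large that
$$\dot\rho\geqslant K(\rho+c)\qquad\text{and}\qquad s_x\xi\leqslant cKE.$$
The first inequality says that $E\cdot(\rho+c)$ is nondecreasing. By (5), it is negative at $t_f$. Hence $\rho\leqslant-c$ on $[b,t_f]$, that is, $h_x\xi\leqslant-E(c+Nh)$.

*Admissibility.* Combining these bounds with (5) gives, uniformly in $t$,
$$\begin{aligned}h(x_\varepsilon)&=h+\varepsilon h_x\xi+o(\varepsilon)&&\leqslant(1-\varepsilon NE)\,h-\varepsilon cE+o(\varepsilon),\\ s(x_\varepsilon,u_\varepsilon)&=s+\varepsilon(s_x\xi+KE\sigma s_u)+o(\varepsilon)&&\leqslant(1-\varepsilon NKE)\,s-\varepsilon cKE+o(\varepsilon).\end{aligned}$$
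Since $h\leqslant0$, $s\leqslant0$, and $1\leqslant E\leqslant e^{Kt_f}$, both right-hand sides are negative for small $\varepsilon>0$.

Finally, use $\int_b^t(1+\varepsilon KE\omega)$ as the new time variable, which is strictly increasing for small $\varepsilon$. In this time, $(x_\varepsilon,u_\varepsilon)$ solves (1) and takes the same values as before. It is therefore an admissible arc from $x_\varepsilon(b)$ to $x^\star(t_f)+\varepsilon d$. As $\varepsilon\to0$, its initial state tends to $x^\star(b)$ and its duration to $t_f-b$. ∎

### C. Multipliers for the Examples

This part is not used in the proof of Theorem 3.1. In [1] it is assumed throughout that state constraints have no isolated contact times and that PMP holds with a costate having finitely many jumps. The first assumption is evident in Examples 2.1–2.3. For the second, the following multipliers satisfy the conditions of [1, Sec. II-B], in the notation used there. Multipliers that are not listed are zero.

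- *Example 2.1:* $\lambda_0=-1$, $\lambda\equiv(2,0)$, and $\alpha=2$.
- *Example 2.2:* $\lambda_0=\gamma=-1$ and $\lambda\equiv0$.
- *Example 2.3:* $\lambda_0=-1$. On $[0,\frac12)$, $\lambda=0$, followed by a jump with $\eta(\frac12)=-1$. On $(\frac12,\tau]$, $\lambda=(-1,1)$ and $\nu=-1$. On $(\tau,3]$, $\lambda=(-1,x_2)$ and the upper input bound has multiplier $-x_2$.

These multipliers locate the gaps in [1]. In Example 2.1 the costate never vanishes, yet $\lambda^\top g\equiv0$. This contradicts [1, Lem. 3.2], whose bracket argument does not account for the term $\lambda_0l_x$ in the costate equation. In Examples 2.2 and 2.3 the costate vanishes on an interval, which contradicts [1, Prop. 3.1].
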